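# The Asymptotic Price of Worst-Case Safety in Learning-Augmented Online Control

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning (ML) can reduce the cost and emissions of water pumping, but operators need a guarantee that survives a wrong model. One such guarantee is $(1+\lambda)$-safety: on every context sequence and at every time, the accumulated risk is at most $1+\lambda$ times that of a trusted control prior. We determine how much expected loss this guarantee costs. We consider Markov control systems with bounded costs, a backup policy that can rejoin the prior, and a regular Lagrangian relaxation. We verify these conditions, for almost every binding $\lambda$, for convex tank models with pump limits, for stable linear systems with smooth convex costs, and for a class of noisy nonlinear systems.

Over $H$ rounds, the best safe policy loses $(\frac32\tau+o(1))\log H$ more than the best policy that is safe only in expectation. Here $\tau$ is a variance multiplied by the curvature of the loss–risk frontier. Suppose safety is also required on every interval of at least $W$ rounds, with $1\ll W\ll H$, and the backup gains safety margin on every sequence. Then the price per round is an explicit constant times $W^{-2/3}$, to leading order. One algorithm approaches both constants when it is tuned to the nominal distribution and its ML model is exact, and it is safe with any ML model. On the tank models, the existing algorithm LAOC loses $\Omega(H)$ with every ML model.

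## 1 Introduction

A storage tank gives a water operator freedom over when to pump. An ML controller can use that freedom to buy electricity when it is cheap and clean. The same tank holds the reserve for fires and supply failures, so the controller must also behave acceptably on inputs it was never trained on.

Yang, Li, Li, Wierman and Ren [1] turned this tension into an optimization problem. The controller minimizes an expected *loss*, such as energy cost and carbon. Its cumulative *risk* must stay within a factor $1+\lambda$ of the risk of a control prior, at every time and on every sequence. Their algorithm LAOC maps ML actions into a safe set, and they bound its loss relative to the ML policy. The optimal value of their problem remained unknown. It was therefore unclear whether the savings that LAOC gives up are the price of safety or the price of that algorithm.

Their formulation raises a second question. Risk is counted from the first round, so months of good behavior can license one long unsafe episode. An operator would prefer the guarantee to hold on every sufficiently long interval, and would want to know what that costs.

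**Contributions.** We answer both questions with matching upper and lower bounds, including the leading constants. The results assume a backup policy and a regular Lagrangian relaxation under a Markov nominal law (Assumptions 3.1–3.3). Proposition 3.4 verifies these assumptions for three classes of systems at almost every binding $\lambda$. Let $\nu$ and $1/\kappa$ be the absolute slope and the curvature of the loss–risk frontier. Let $\sigma^2$ be the asymptotic variance of the safety margin, and let $\tau=\sigma^2/\kappa$. Prices are measured against the best policy that is safe only in expectation.

* The price of $(1+\lambda)$-safety is $(\frac32\tau+o(1))\log H$ in total (Theorem 4.3). This solves the problem of [1] up to $o(\log H)$ in our setting.
* If the backup gains margin on every sequence, the price of safety on all intervals of length at least $W$ is $(\frac32(\pi^2\sigma^2\tau\nu^2)^{1/3}+o(1))HW^{-2/3}$ for $1\ll W\ll H$ (Theorem 4.4). When $\tau>0$ and $H\ge W^2$, rolling windows of length exactly $W$ have a price of the same order (Theorem 4.5).
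* Our algorithm, Learning-Augmented Pricing Control (LAPC), is safe for every ML model. When tuned to the nominal law, it approaches both constants, up to an additive term proportional to the model's Bellman error.
* On the tank models, LAOC is $\Omega(H)$ worse than the best safe policy, however its ML model is trained (Proposition 4.1).

## 2 Related Work

**Learning-augmented control.** Untrusted predictions have been combined with robust controllers in linear quadratic control [3]. The anytime constraint against a prior appears in [1, 2]. Those works optimize within a conservative safe set and give no lower bound over all safe policies. We take from them the problem and the idea of simulating the prior alongside the plant. Tracking realized cost and falling back to a prior is also used in safe exploration [4].

**Pathwise constraints in Markov decision processes.** Ross and Varadarajan [5] study sample-path constraints on long-run averages, which do not see lower-order terms. Finite-time constraints can be handled by adding the budget to the state [6, 7, 8]. This gives a dynamic program, but not the asymptotic value. Our interval requirement is analogous to strongly adaptive regret [9].

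**Online allocation and buffers.** Logarithmic regret is classical for stochastic knapsack and multisecretary problems with an initial budget [10, 11]. For a replenished budget that must stay nonnegative, Ao et al. [12] prove $O(\sqrt H)$ regret in general and $O(\log^2H)$ against hindsight for discrete distributions. Chiefari et al. [13] prove $O(\sqrt H)$ regret with replenishment. Liu [14] studies the cost of hard coverage constraints in conformal prediction using a barrier controller. Inverse-square costs for keeping a buffer small, and the resulting cube-root scaling, are known in queueing [15, 16]. Finite storage is studied in [17]. In our problem the budget is driven by a controlled plant and a prior, both with memory, and safety must hold outside the nominal law. To our knowledge, neither of our two asymptotic laws was known for this problem.

**Techniques.** Our potentials come from the logarithmic transformation of Brownian exit problems [18]. We transfer them to the plant with a block version of the perturbed test function method [19]. The verification of the assumptions uses the vanishing discount method [20] and sensitivity estimates in the spirit of [21].

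## 3 Problem Formulation

### 3.1 Safe Online Control

In round $h=1,\dots,H$ the controller observes a state $s_h$. It comprises the plant state $x_h$, the simulated state of the prior $\pi^\dagger$, and the observed context. The controller chooses $u_h\in\mathcal U(s_h)$, and new context then determines $s_{h+1}$. The plant and the prior start in the same state. Under the *nominal law*, $s_{h+1}\sim P(\cdot\mid s_h,u_h)$. Expectations refer to this law. Safety must hold for all context sequences.

The loss $c(s,u)$, the risk $r(s,u)\ge0$ and the prior's risk $r^\dagger(s)\ge0$ are bounded. Policies may be randomized and history dependent. All spaces and maps are Borel, and an undecorated $\pi$ is the usual constant. Write $J_H$ for the total loss. Define the *surplus* and the *budget* by
$$z_h=(1+\lambda)r^\dagger(s_h)-r(s_h,u_h),\qquad B_h=\sum_{i\le h}z_i,\qquad B_0=0 .$$
Let $G$ bound $|z_h|$.

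**Safety constraints.** A policy is *$(1+\lambda)$-safe* if $B_h\ge0$ for all $h$ and all sequences. This is the constraint of [1]. It is *$W$-safe* if, in addition, $B_{h'}\ge B_h$ whenever $h'-h\ge W$. It is *rolling-safe* if the additional requirement is imposed only for $h'-h=W$.

**Objective.** Let $\mathrm{OPT}_H$, $\mathrm{OPT}_{H,W}$ and $\mathrm{OPT}^{\rm roll}_{H,W}$ be the infima of $\mathbb E[J_H]$ over these three classes. Our benchmark $\mathrm{OPT}^{\rm mean}_H$ requires only $\mathbb E[B_H]\ge0$, as in constrained reinforcement learning.

### 3.2 Applications

The following three classes share a context model.

An observed regime $j_h$, such as the hour of the day, follows a finite irreducible Markov chain, which may be periodic. A price vector $\xi_h$ is seen before acting, and a disturbance $w_h$ is seen afterwards. Given $j_h$, they are drawn from compact sets, independently of each other, of the past and of the next regime.

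States and actions lie in compact sets. The loss is $c^0(x,u)+\langle\xi,u\rangle$, and $c^0$ and $r(x,u)$ are Lipschitz. The prior is a Lipschitz controller, possibly with compact memory, whose closed loop contracts exponentially, uniformly over context sequences. Its long-run mean risk $\bar r^\dagger$ is positive.

* **(T) Tanks and batteries.** Here $x_{h+1}=x_h+u_h-w_h$, with $u_h\in[0,\bar u]$ and $w_h\in[w_-,w_+]\subset(0,\bar u)$. The level must remain in $[0,X]$, where $X\ge w_+-w_-$. Thus $w_+\le x_h+u_h\le X+w_-$. Each of $c^0$ and $r$ is a convex function of $x$ plus a convex function of $u$, and $r$ is $\alpha$-strongly convex.
* **(S) Stable linear systems**, such as cooling. Here $x_{h+1}=\mathbf Ax_h+\mathbf Bu_h+w_h$ with $\|\mathbf A\|<1$. The action set is fixed and convex, and the state set is convex and invariant. Both $c^0$ and $r$ are convex and smooth, and $r$ is $\alpha$-strongly convex.
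* **(N) Noisy nonlinear systems.** Here $x_{h+1}=f(x_h,u_h,w_h)$, where $f$ is Lipschitz and a uniform contraction in $x$. The action set is fixed and $\xi_h$ has a density. In each regime, the laws of $f(x,u,w)$ and $f(x',u',w)$ have total variation distance at most $1-p_0<1$. No convexity is required.

Let $d(\nu)$ be the optimal long-run average of $c+\nu r$. The *frontier* is $\Gamma(\rho)=\sup_{\nu>0}\{d(\nu)-\nu\rho\}$, the Lagrangian value of the least average loss at average risk $\rho$. We call $\lambda$ *binding* if $\Gamma$ is not constant on $[(1+\lambda)\bar r^\dagger,\infty)$.

### 3.3 Assumptions

**Assumption 3.1 (Backup).** There are a stationary policy $\pi^{\rm b}$ and constants $\Phi\ge0$, $\delta>0$, $\delta_0\ge0$ with the following properties. From any state, its surplus over $n$ rounds is at least $\delta_0n-\Phi$ on every sequence, and at least $\delta n-\Phi$ in expectation. From the initial state it copies the prior. The backup is *strict* if $\delta_0>0$.

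**Assumption 3.2 (Regular priced problem).** There are $\nu>\theta_0>0$, $K>0$ and $\kappa\in(0,\infty]$ such that the following holds. For $|\theta|\le\theta_0$ there are a number $D_\theta$ and a function $V_\theta$ for which the *Bellman gap*
$$\Delta_\theta(s,u)=c(s,u)-(\nu+\theta)z(s,u)+PV_\theta(s,u)-V_\theta(s)-D_\theta$$
has minimum zero over $u$, attained by a measurable policy. Moreover,
$$\|V_0\|_\infty\le K,\qquad\|V_\theta-V_{\theta'}\|_\infty\le K|\theta-\theta'|,\qquad\lim_{\theta\to0}\frac{D_0-D_\theta}{\theta^2}=\frac\kappa2 .$$

Thus $\nu$ is the Lagrange multiplier of the mean constraint. For a block of consecutive rounds, let $Z$ be its total surplus and $\mathcal A_\theta$ the expected sum of $\Delta_\theta$ over it.

**Assumption 3.3 (Variance).** If $\kappa<\infty$, there is $\sigma\ge0$ with the following property. For every $\eta>0$ and every sufficiently large $L$, there is $C_L$ such that every policy, from every state, satisfies
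$$|\mathbb E Z^2-\sigma^2L|\le\eta L+C_L\mathcal A_0$$
on a block of $L$ rounds.

In words, nearly optimal policies share one asymptotic variance. Put
$$\tau=\sigma^2/\kappa,\qquad\Xi=(\pi^2\sigma^2\tau\nu^2)^{1/3},$$
with $\tau=\Xi=0$ if $\kappa=\infty$.

**Proposition 3.4.** *Consider a system in class (T), (S) or (N).*

1. *Assumption 3.1 holds. The backup is strict if the prior's risk over any $n$ rounds is at least $r_0n-C$ on every sequence, for some $r_0>0$. This is automatic in (T) when $r\ge\gamma_bu^2$ with $\gamma_b>0$.*
2. *Assumptions 3.2 and 3.3 hold for every binding $\lambda$ such that $\Gamma$ has a second-order expansion at $\rho=(1+\lambda)\bar r^\dagger$, and hence for almost every binding $\lambda$. There $\nu=-\Gamma'(\rho)$ and $\kappa=1/\Gamma''(\rho)$. In (T) and (S), $\kappa<\infty$.*

The proof is in Appendix E.

## 4 Learning-Augmented Pricing Control (LAPC)

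### 4.1 Challenges Due to Safety Requirements

LAOC keeps a reservation in the budget. For a tank with $\beta$-smooth risk, its safe set [1, Proposition 4.2] implies
$$B_h\ge\tfrac\beta2(H-h)\,|x_{h+1}-x^\dagger_{h+1}|^2 ,\tag{1}$$
where $x^\dagger$ is the prior's level. No training can remove the cost of this rule.

**Proposition 4.1.** *Consider a system in class (T) and a $\lambda$ as in Proposition 3.4(2). There is $c_0>0$ such that, for all large $H$, every policy satisfying (1) has $\mathbb E[J_H]\ge\mathrm{OPT}_H+c_0H$.*

The proof is in Appendix F. A constant reservation is enough for safety, but it leaves another difficulty. Under the policy that is optimal for the mean constraint, the budget has no drift and fluctuates at scale $\sigma\sqrt H$. A good controller must keep the budget positive and also avoid leaving it unspent.

The following picture is intuition only. Raising the price by $\theta$ gives the budget a drift $\kappa\theta$ at a cost of $\kappa\theta^2/2$ per round. For a Brownian budget, the least cost of enforcing an event is then $\tau$ times minus its log-probability [18]. A random walk stays positive and ends near zero with probability of order $H^{-3/2}$. It stays in a corridor of width $\ell$ with probability about $\exp(-\pi^2\sigma^2H/2\ell^2)$.

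### 4.2 Algorithm Design

LAPC adjusts the price that it passes to the ML model. The model $\tilde\pi(s,\theta)$ proposes a feasible action for state $s$ at price $\nu+\theta$. We describe the case $\tau>0$. Appendix C treats $\tau=0$.

The algorithm keeps a ledger $b$, which is the budget minus amounts it has chosen to discard. With $t$ denoting the number of completed rounds, it uses one of two profiles.

* **Anytime profile.** For $b>0$, let $\psi(t,b)=b\exp(-b^2/(2\sigma^2T))$, where $T=H-t+T_0$. Set $\mu=0$.
* **Window profile.** For $\mu t<b<\mu t+\ell$, let $\psi(t,b)=\ell\sin(\pi(b-\mu t)/\ell)$, where $\ell=(\pi^2\sigma^2\tau W/\nu)^{1/3}$ and $\mu=(\ell+\Phi)/W$.

For parameters $p>1$, $M>0$ and $\bar\theta\ge\nu$, define the potential
$$U(t,b)=\tau\left(-p\log\psi+\frac M\psi\right).\tag{2}$$
It is strictly convex in $b$, and $U_b$ takes every real value. Define $b_-(t)<b_+(t)$ by $U_b(t,b_-)=-\bar\theta$ and $U_b(t,b_+)=\nu$.

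**Algorithm 1 (LAPC).** Start with $b=0$. At each time $t=0,L,2L,\dots$:

1. Replace $b$ by $\min\{b,b_+(t)\}$.
2. If $b<b_-(t)$, follow $\pi^{\rm b}$ for the next $L$ rounds.
3. Otherwise, let $\hat\theta$ be $-U_b(t,b)$ clipped to $[-\theta_0,\theta_0]$, and follow $\tilde\pi(\cdot,\hat\theta)$ for the next $L$ rounds.
4. After each round $h$, add $z_h$ to $b$.

The last block may be incomplete. The parameters are *admissible* if, for all $t$,
$$\mu\le\delta_0,\qquad b_-(t)\ge\mu t+(G+\mu)L+\Phi,$$
and, for the window profile, $b_+(t)\le\mu t+\ell-GL$. These conditions can be checked without knowing whether $\nu,\sigma,\tau$ are correct.

### 4.3 Performance Bounds

#### 4.3.1 Safety constraint satisfaction

**Theorem 4.2.** *Under Assumption 3.1, LAPC with admissible parameters is $(1+\lambda)$-safe for every ML model. With the window profile it is $W$-safe.*

#### 4.3.2 Average performance

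The *advice error* $\mathcal E$ is the expected sum of $\Delta_{\hat\theta}(s_h,u_h)$ over the rounds that use the ML model. It is zero for a model that solves the priced problems exactly.

**Theorem 4.3.** *Under Assumptions 3.1–3.3, as $H\to\infty$,*
$$\mathrm{OPT}_H-\mathrm{OPT}_H^{\rm mean}=\left(\tfrac32\tau+o(1)\right)\log H .$$
*For every $\epsilon>0$, the anytime profile has admissible parameters such that, for all $H$ and all ML models, LAPC satisfies*
$$\mathbb E[J_H]\le\mathrm{OPT}^{\rm mean}_H+\left(\tfrac32\tau+\epsilon\right)\log H+C\mathcal E+C_\epsilon .$$
*The constant $C$ does not depend on $\epsilon$.*

Worst-case safety therefore costs nothing in long-run average loss, compared with safety in expectation.

#### 4.3.3 Safety on every window

**Theorem 4.4.** *Under Assumptions 3.1–3.3 with a strict backup, as $W\to\infty$ and $H/W\to\infty$,*
$$\mathrm{OPT}_{H,W}-\mathrm{OPT}_H^{\rm mean}=\left(\tfrac32\,\Xi+o(1)\right)HW^{-2/3}.$$
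*For every $\epsilon>0$ and all large $W$, the window profile has admissible parameters such that, for all $H$ and all ML models, LAPC satisfies*
$$\mathbb E[J_H]\le\mathrm{OPT}^{\rm mean}_H+\left(\tfrac32\Xi+\epsilon\right)HW^{-2/3}+C\mathcal E+C_\epsilon W^{1/3}.$$

The exponent does not depend on constraining the longer intervals.

**Theorem 4.5.** *Under the assumptions of Theorem 4.4, suppose $\tau>0$. For large $W$ and $H\ge W^2$,*
$$\mathrm{OPT}^{\rm roll}_{H,W}-\mathrm{OPT}^{\rm mean}_H=\Theta(HW^{-2/3}).$$

The proofs are in Appendices A–D. The lower bounds apply even to policies that are safe only almost surely under the nominal law.

## 5 Case Study

### 5.1 Setup

Consider a tank with constant demand $w$ and $X=\bar u=2w$. It starts at its nominal level $\bar x=w$. The risk is $(x-\bar x)^2+2u^2$ and the loss is $\xi u$. Prices are i.i.d. uniform with mean $\bar\xi$ and variance $\varsigma^2$. The prior pumps $w+\bar x-x$, so its risk is $2w^2$ per round. Let $0<\lambda<1/6$.

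### 5.2 Results

Write $e=x-\bar x$, $v=u-w$ and $n=(\xi-\bar\xi)/(8\nu)$. Up to telescoping and zero-mean terms, $c+\nu r$ equals
$$\bar\xi w+2\nu w^2+4\nu(v+e/2+n)^2-4\nu n^2 .$$
The rule $v=-e/2-n$ is therefore optimal whenever it is feasible, and then $d(\nu)=\bar\xi w+2\nu w^2-\varsigma^2/(16\nu)$. Solving $d'(\nu)=2(1+\lambda)w^2$ gives
$$\nu=\frac{\varsigma}{w\sqrt{32\lambda}},\qquad\kappa=\frac{\varsigma^2}{8\nu^3}.$$
At this price $|e|,|v|\le w\sqrt{6\lambda}<w$, so the rule is feasible at all nearby prices.

Under the rule, the risk is $2w^2+4n^2$ plus telescoping terms. Its total expected Bellman gap is bounded, so Assumption 3.3, applied to late blocks, gives $\sigma^2=\mathrm{Var}(4n^2)=\varsigma^4/(320\nu^4)$.

The mean-constrained optimum saves $S=\varsigma w\sqrt{\lambda/2}$ per round over the prior. Substituting gives $\tau=S/5$ and $\Xi=(\pi/5)^{2/3}S$. Out of total savings $SH$, the following amounts are lost to leading order.

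| Requirement or algorithm | Savings lost |
|---|---|
| Best $(1+\lambda)$-safe policy | $0.3\,S\log H$ |
| Best $W$-safe policy | $\frac32(\pi/5)^{2/3}\,SHW^{-2/3}\approx1.10\,SHW^{-2/3}$ |
| LAOC with any ML model | $\Omega(H)$ |

In units of $S$, the first two prices do not depend on $\lambda$, the demand or the price volatility.

## 6 Concluding Remarks

Under Assumptions 3.1–3.3, three numbers determine the price of worst-case safety: the slope of the frontier, its curvature, and the variance of the surplus. Adjusting one price is enough to approach the optimum.

The results have limits. They are asymptotic, and the optimal tuning of LAPC uses the nominal law, although its safety does not. Proposition 3.4 leaves out a null set of binding values of $\lambda$. For rolling windows of length exactly $W$, we determine the order but not the constant.

## Appendix

Constants $C$ depend only on the system, and constants $C_L$ may also depend on $L$ and $\eta$. Terms $O(1)$ may depend on all fixed parameters, but not on $H$, $W$ or the policy. Expectations over a block are conditional on the history at its start.

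## A Preliminary Estimates

Put $\Psi_\theta=V_\theta-V_0$. Consider $n$ rounds leading from $s$ to $s'$. Subtracting the definitions of $\Delta_\theta$ and $\Delta_0$ and telescoping gives
$$\mathcal A_0-\theta\,\mathbb EZ+\mathbb E[\Psi_\theta(s')-\Psi_\theta(s)]=\mathcal A_\theta+n(D_\theta-D_0).\tag{3}$$
Since $\mathcal A_\theta\ge0$,
$$\theta\,\mathbb EZ\le\mathcal A_0+n(D_0-D_\theta)+2K|\theta|.\tag{4}$$
Telescoping $\Delta_0$ over the whole horizon gives
$$\big|\mathbb EJ_H-HD_0-\mathcal R\big|\le2K,\qquad\mathcal R:=\mathbb E\Big[\sum_{h\le H}\Delta_0(s_h,u_h)+\nu B_H\Big].\tag{5}$$
The function $\theta\mapsto D_\theta$ is the limit of normalized finite-horizon values, so it is concave. Its maximum is at $0$. Call a policy *greedy* if $\Delta_0(s_h,u_h)=0$ almost surely in every round.

**Lemma A.1.** *We have $\mathrm{OPT}_H^{\rm mean}\ge HD_0-2K$. If $\kappa<\infty$, greedy policies have $|\mathbb EZ|\le2K$ on every block, and $\mathrm{OPT}_H^{\rm mean}=HD_0+O(1)$.*

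*Proof.* The first claim follows from (5). For the second, divide (4) by $|\theta|$ and let $\theta\to0$ from each side. For the third, use the backup for $\lceil(\Phi+2K)/\delta\rceil$ rounds and then act greedily. This gives $\mathbb EB_H\ge0$ and $\mathcal R=O(1)$. ∎

It therefore suffices to bound $\mathcal R$. When $\tau=0$ the lower bounds are trivial, because safe policies satisfy the mean constraint.

For real $\theta$, let $\hat\theta$ be its clipping to $[-\theta_0,\theta_0]$ and let $m=\max\{1,|\theta|/\theta_0\}$. Extend $\Psi$ by $\Psi_\theta=m\Psi_{\hat\theta}$. The extension is still $K$-Lipschitz. Define
$$\mathcal HU=U_t+\tfrac{\sigma^2}2U_{bb}-\tfrac\kappa2U_b^2 .$$
Given a small $\eta>0$, fix $\theta_1\in(0,\theta_0]$ such that $|D_\theta-D_0+\kappa\theta^2/2|\le\eta\theta^2$ for $|\theta|\le\theta_1$.

**Lemma A.2 (One block).** *Let $\kappa<\infty$. For every sufficiently large $L$ there is $C_L$ with the following property. Consider a block taking $(t,b,s)$ to $(t+L,b+Z,s')$. Let $U$ be any smooth function on $Q=[t,t+L]\times[b-GL,b+GL]$ with $|U_{bb}(t,b)|\le\eta/C_L$. With derivatives taken at $(t,b)$, put*
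$$\theta=-U_b,\qquad\mathcal P=U+\Psi_\theta(s),\qquad\mathrm{err}=\eta|U_{bb}|+C_L\sup_Q\big(|U_{tt}|+|U_{tb}|+|U_{bbb}|\big).$$
*Let $\mathcal P'$ be the value of $\mathcal P$ at the end of the block. Every policy satisfies the following.*

*(a) If $|\theta|\le\theta_1$, then*
$$(1+\eta)\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]\ge L(\mathcal HU-\eta\theta^2-\mathrm{err}).$$

*(b) For any $\theta$,*
$$(1-\eta)\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]\le m\mathcal A_{\hat\theta}+L\big(U_t+\tfrac{\sigma^2}2U_{bb}+D_{\hat\theta}-D_0+\mathrm{err}\big).$$
*Part (b) remains true if, in $\mathcal P'$, the value of $U$ is lowered and the offset $-U_b$ is clipped to an interval containing $\theta$.*

*Proof.* Let $U'$ and $\theta'$ be the end values. Then $\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]$ equals
$$\big\{\mathcal A_0-\theta\mathbb EZ+\mathbb E[\Psi_\theta(s')-\Psi_\theta(s)]\big\}+\mathbb E[U'-U-U_bZ]+\mathbb E[\Psi_{\theta'}(s')-\Psi_\theta(s')].$$

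In (a), the braces are at least $L(D_\theta-D_0)$ by (3). In (b), multiply (3) at $\hat\theta$ by $m$, and use $\mathcal A_0\ge0$ and $D_{\hat\theta}\le D_0$. The braces are then at most $m\mathcal A_{\hat\theta}+L(D_{\hat\theta}-D_0)$.

By Taylor's theorem, the second term is $LU_t+\frac12U_{bb}\mathbb EZ^2$, and the third has absolute value at most $K|U_{bb}|\,\mathbb E|Z|$. Both statements hold up to $C_L$ times the supremum in $\mathrm{err}$.

Now $|Z|\le\eta L/(4K)+KZ^2/(\eta L)$. Hence Assumption 3.3 gives, for large $L$,
$$\tfrac12|\mathbb EZ^2-\sigma^2L|+K\mathbb E|Z|\le\eta L+C_L\mathcal A_0 .$$
The bound on $|U_{bb}|$ turns the last term into at most $\eta\mathcal A_0$. Finally, clipping cannot increase $|\theta'-\theta|$. ∎

Write $F=-\log\psi$. Let $\Lambda=3/(2T)$ for the anytime profile and $\Lambda=\pi^2\sigma^2/(2\ell^2)$ for the window profile. Put $q=(F_b^2+\Lambda)^{1/2}$.

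**Lemma A.3 (Profiles).** *Let $\tau>0$. The following hold for the anytime profile with any $T>0$, and for the window profile with any $\ell$ and $0\le\mu\le C\ell^{-2}$.*

1. *$F_t+\frac{\sigma^2}2(F_{bb}-F_b^2)=\Lambda-\mu F_b$.*
2. *$F_{bb}>0$ and $\psi|F_b|\le\pi$. The distance from $b$ to the boundary of the domain is at least $1/(Cq)$.*
3. *If $q\le1$, then $|F_t|+F_{bb}\le Cq^2$ and $|F_{tt}|+|F_{tb}|+|F_{bbb}|+\mu|F_b|\le Cq^3$. If $q\le1/(CL)$, then $q$ and $\psi$ vary by at most a factor $2$ on $Q$.*
4. *$F_b^2/\Lambda\to\infty$ uniformly as $\psi^2\Lambda\to0$.*

*Proof.* For the anytime profile,
$$F_b=-\frac1b+\frac b{\sigma^2T},\qquad F_{bb}=\frac1{b^2}+\frac1{\sigma^2T},\qquad F_t=\frac{b^2}{2\sigma^2T^2},\qquad q\asymp\frac1b+\frac bT .$$
With $y=b/(\sigma\sqrt T)$, the quantities $\psi^2\Lambda$ and $F_b^2/\Lambda$ are constant multiples of $y^2e^{-y^2}$ and $(y-1/y)^2$. Also $\psi|F_b|=|y^2-1|e^{-y^2/2}$.

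For the window profile, with $y=\pi(b-\mu t)/\ell$,
$$F_b=-\frac\pi\ell\cot y,\qquad F_{bb}=\frac{\pi^2}{\ell^2\sin^2y},\qquad F_t=-\mu F_b,\qquad q\asymp\frac1\psi .$$
All four claims follow from these formulas and one further differentiation. ∎

## B Proof of Theorem 4.2

Let $b_h$ be the ledger after round $h$ and after any discard at that time. Discards only lower the ledger, so $b_h\le B_h$, and $b_{h'}-b_h\le B_{h'}-B_h$ for $h'\ge h$.

Until the first ML block, the algorithm copies the prior. During that time $B_h\ge0$ and $b_h-\mu h\ge-\Phi$.

An ML block starts with $b-\mu t\ge(G+\mu)L+\Phi$, so $b_h-\mu h\ge\Phi$ throughout it. Any backup blocks that follow form one uninterrupted run of $\pi^{\rm b}$. Since $\mu\le\delta_0$, that run lowers $b_h-\mu h$ by at most $\Phi$. Thus $B_h\ge b_h\ge\mu h\ge0$ from the first ML block on.

With the window profile, every block starts at or below $b_+$. Hence $-\Phi\le b_h-\mu h\le\ell$ for all $h$, and
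$$B_{h'}-B_h\ge\mu(h'-h)-\Phi-\ell\ge0\qquad\text{whenever }h'-h\ge W .\qquad∎$$

## C Upper Bounds in Theorems 4.3–4.5

Assume $\tau>0$ until Step 5. Set $\bar\theta=\max\{\nu,2\|\Delta_0\|_\infty/\delta\}$. Choose the remaining parameters in this order: $p\in(1,2)$, then $\eta$ small relative to $p-1$, then $L$ large, then $M$ large, and finally $T_0$ or $W$ large.

**Step 1: the range $[b_-,b_+]$.** Put $k=p+M/\psi$, so that $U_b=\tau kF_b$. If $k>p+\eta$, then $\psi<M/\eta$. By Lemma A.3(4), for large $T_0$ or $W$,
$$\text{at every point, either }k\le p+\eta\text{ or }\Lambda\le\eta F_b^2 .\tag{6}$$

On $[b_-,b_+]$ we have $k|F_b|\le\bar\theta/\tau$. Combining this with $\psi|F_b|\le\pi$ gives $F_b^2\le C/M$. So $q$ is uniformly as small as we wish on this range, and (6) gives $kq\le C$.

By Lemma A.3(2), the parameters are admissible. For the window profile, $\mu\le\delta_0$ holds for large $W$ because the backup is strict. Differentiating (2) and using Lemma A.3(3) gives
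$$|U_t|+U_{bb}\le Ckq^2\le Cq,\qquad\mathrm{err}\le C\eta kq^2.\tag{7}$$

Let $\hat U$ equal $U$ on $[b_-,b_+]$, continued linearly with slope $-\bar\theta$ on the left and $\nu$ on the right. Equivalently,
$$\hat U(t,b)=\min_{b'}\{U(t,b')+\bar\theta(b'-b)^++\nu(b-b')^+\}.\tag{8}$$
We use $\mathcal P=\hat U+\Psi_{-\hat U_b}(s)$. A discard lowers $\mathcal P$ by exactly $\nu$ times the amount discarded.

**Step 2: ML blocks.** Lemma A.2(b) applies, because $\hat U\le U$ and $\hat U_b$ is a clipping of $U_b$. By Lemma A.3(1) and $\kappa\tau=\sigma^2$,
$$\mathcal HU=\tau\Big[k\Lambda-k\mu F_b-\tfrac{\sigma^2}2(k^2-2k+p)F_b^2\Big].$$
We have $k^2-2k+p\ge(1-1/p)k^2$. By (6),
$$k\Lambda\le(p+\eta)\Lambda+\eta k^2F_b^2,\qquad kq^2\le3\Lambda+2k^2F_b^2 .$$
Also $k\mu|F_b|\le\eta kq^2$.

If $|\theta|\le\theta_1$, the last bracket in Lemma A.2(b) is therefore at most
$$\mathcal HU+\eta\theta^2+\mathrm{err}\le\tau(p+C\eta)\Lambda-\Big[\tfrac{\tau\sigma^2}2\big(1-\tfrac1p\big)-C\eta\Big]k^2F_b^2\le\tau(p+C\eta)\Lambda .$$
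If $|\theta|>\theta_1$, concavity gives $D_{\hat\theta}-D_0\le-(\kappa/2-\eta)\theta_1^2$. The other terms are at most $Cq$ by (7), so the bracket is negative. In both cases,
$$(1-\eta)\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]\le(\bar\theta/\theta_0)\mathcal A_{\hat\theta}+L\tau(p+C\eta)\Lambda .\tag{9}$$

**Step 3: backup blocks.** Here $b<b_-=b_-(t)$. Take $b'=b_-+Z$ in (8) at time $t+L$, and expand $U$ around $(t,b_-)$. For small $q$,
$$\hat U(t+L,b+Z)-\hat U(t,b)\le U(t+L,b_-+Z)-U(t,b_-)\le-\bar\theta Z+1 .$$
Hence
$$\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]\le L\|\Delta_0\|_\infty-\bar\theta(\delta L-\Phi)+1+2K\bar\theta .$$
The right side is nonpositive once $L\ge\frac2\delta(\Phi+2K+1/\bar\theta)$.

**Step 4: summation.** An incomplete last block contributes $O(1)$ to $\mathcal R$, so we stop at the last block boundary and make one final discard there. The budget at that time is the ledger $b_{\rm end}$ plus the total discarded. Summing (9) and Step 3 gives
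$$(1-\eta)\mathcal R\le\tau(p+C\eta)\sum_tL\Lambda+\frac{\bar\theta}{\theta_0}\mathcal E+\mathcal P_0+\mathbb E[\nu b_{\rm end}-\mathcal P_{\rm end}]+O(1).$$
Taking $b'=1$ in (8) shows that $\mathcal P_0\le O(1)$.

For the anytime profile, $T\le T_0+L$ at the end. So $b_{\rm end}\le O(1)$ and $\mathcal P_{\rm end}\ge-O(1)$. Moreover $\sum_tL\Lambda\le\frac32\log H+O(1)$.

For the window profile, $b_{\rm end}\le\mu H+\ell$ and $\mathcal P_{\rm end}\ge-p\tau\log\ell-O(1)$. Thus
$$(1-\eta)\mathcal R\le H\Big[(p+C\eta)\frac{\pi^2\sigma^2\tau}{2\ell^2}+\frac{\nu(\ell+\Phi)}W\Big]+\frac{\bar\theta}{\theta_0}\mathcal E+O(\ell).$$
Our choice of $\ell$ gives $\pi^2\sigma^2\tau/\ell^2=\nu\ell/W=\Xi W^{-2/3}$.

Take $p$ close to $1$ and apply (5) and Lemma A.1. This proves both bounds on LAPC. An exact model has $\mathcal E=0$, which gives the upper bounds on $\mathrm{OPT}_H$ and $\mathrm{OPT}_{H,W}$. Finally, $\mathrm{OPT}^{\rm roll}_{H,W}\le\mathrm{OPT}_{H,W}$.

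**Step 5: the case $\tau=0$.** If $\sigma=0$ and $\kappa<\infty$, run LAPC with a small $\tilde\sigma>0$ in place of $\sigma$. Lemma A.2(b) remains true because $U_{bb}>0$.

If $\kappa=\infty$, first fix $L$ as in Step 3. Use $\tilde\sigma^2=G^2L+2KG$ and a large finite $\tilde\kappa$. Since $|Z|\le GL$, we have $\frac12\mathbb EZ^2+K\mathbb E|Z|\le\frac12\tilde\sigma^2L$. So Lemma A.2(b) holds with $\tilde\sigma$. The upper estimate on $D_\theta$ holds with $\tilde\kappa$.

In both cases Steps 1–4 apply, and the resulting leading constants can be made arbitrarily small. ∎

## D Lower Bounds in Theorems 4.3–4.5

Assume $\tau>0$, and fix any policy in the relevant class. In D.1 and D.2, fix $p\in(0,1)$, then $\eta$ small relative to $p(1-p)$, and then $L$ large.

### D.1 Anytime safety

Put $T=H-t$ and $b=B_t+a$. With the anytime profile, take
$$U=p\tau\big(F+\tfrac32\log T\big),\qquad\text{so that}\qquad\mathcal HU=\tfrac{\sigma^2}2\tau p(1-p)F_b^2 .$$
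Stop at the first block boundary $t^*$ with $b\ge\zeta T$. Before that time, safety gives $a\le b<\zeta T$, so $q\le C(1/a+\zeta)$.

Choose $\zeta\le\kappa\theta_1$ small and $a$ large. Then $0<t^*<H$ for large $H$. Before $t^*$, Lemma A.2(a) applies with $\eta\theta^2+\mathrm{err}\le C\eta q^2$. Since $q^2=F_b^2+3/(2T)$, the term $\mathcal HU$ absorbs the $F_b^2$ part of this error. Hence
$$(1+\eta)\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]\ge-C\eta L/T.\tag{10}$$

At time $t^*$ we have $\zeta T\le b\le\zeta T+(G+\zeta)L$. Therefore
$$\mathcal P_{t^*}\le\frac{p\zeta^2T}{2\kappa}+\tfrac32\tau\log T+O(1).$$
Apply (4) to the remaining $T$ rounds with $\theta=-\zeta/\kappa$. Using $B_H\ge0$ and $\zeta/\kappa\le\nu$, we obtain, conditionally on the history at $t^*$,
$$\mathbb E\Big[\sum_{h>t^*}\Delta_0+\nu B_H\Big]\ge\Big(1-\frac{2\eta}\kappa\Big)\frac{\zeta^2T}{2\kappa}-O(1)\ge\mathcal P_{t^*}-O(1).$$
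The last step uses $1-2\eta/\kappa>p$.

Sum (10) up to the bounded stopping time $t^*$. Since $\mathcal P_0=\frac32p\tau\log H+O(1)$,
$$(1+\eta)\mathcal R\ge\big(\tfrac32p\tau-C\eta\big)\log H-O(1).$$
Letting $\eta\to0$ and then $p\to1$ completes the proof of Theorem 4.3. ∎

### D.2 Safety on all long intervals

Let $N_t=\max_{0\le i\le t}B_i$. For a $W$-safe policy and $t\ge W$,
$$N_{t-W}\le B_t\le N_t,\qquad N_{H-W}\le B_H .$$
Use consecutive blocks starting at $t=W,W+L,\dots$ and ending by time $H-W$. They cover at least $H-2W-L$ rounds.

At time $t$, place walls at $N_{t-W}-a$ and $N_t+a$. Let $\ell_t$ be the distance between them. Take $b=B_t$ and
$$U=-p\tau\log\sin\frac{\pi(b-N_{t-W}+a)}{\ell_t}\ge0 .$$
Keep the walls fixed during each block. Lemma A.3 with $\mu=0$ gives $q\le C/a$ and
$$\mathcal HU=p\tau\Lambda+\tfrac{\sigma^2}2\tau p(1-p)F_b^2 .$$
For large $a$, Lemma A.2(a) therefore yields
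$$(1+\eta)\mathcal A_0+\mathbb E[\mathcal P'-\mathcal P]\ge(p-C\eta)L\,\frac{\pi^2\sigma^2\tau}{2\ell_t^2}.\tag{11}$$

At the end of the block, move the walls linearly to their new positions. They stay at distance at least $a-GL\ge a/2$ from the budget. The derivatives of $U$ and $U_b$ with respect to either wall are at most $C/a$ in absolute value. The total displacement of the walls is at most $2B_H$. So all these moves together change $\mathcal P$ by at most $CB_H/a$.

Initially $\mathcal P\ge-O(1)$. At the end, $\sin(\pi y)\ge2\min\{y,1-y\}$ gives
$$\mathcal P\le\tau\log\big(1+B_H/(2a)\big)+O(1)\le CB_H/a+O(1).$$
Choose $a$ so large that these two multiples of $B_H$ total at most $\eta\nu B_H$.

Each increment of $N$ is counted in at most $(W+L)/L$ of the differences $N_t-N_{t-W}=\ell_t-2a$. Hence
$$B_H\ge\sum_t\frac{L(\ell_t-2a)}{W+L}.$$
Multiply this by $\nu$, take expectations, and add the sum of (11):
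$$(1+\eta)\mathcal R\ge\mathbb E\sum_tL\Big[(p-C\eta)\frac{\pi^2\sigma^2\tau}{2\ell_t^2}+\frac{\nu(\ell_t-2a)}{W+L}\Big]-O(1).$$
Minimizing over $\ell_t>0$ shows that each bracket is at least
$$\tfrac32(p-C\eta)^{1/3}\,\Xi\,(W+L)^{-2/3}-2a\nu/W .$$
Let $W$ and $H/W$ tend to infinity, then $\eta\to0$, and then $p\to1$. This completes the proof of Theorem 4.4. ∎

### D.3 Rolling windows

Fix small $\gamma,\eta>0$ and a large $L$. Put $\ell=W^{1/3}$. Let $n$ be the least multiple of $L$ with $n\ge4\ell^2/\sigma^2$. For large $W$ we have $n\le W$.

Fix $h\in[W,H]$ and put $Y_h=B_h-B_{h-W}\ge0$. The value $B_{h-W}$ is known at time $h-n$. For $t\in[h-n,h]$, take $b=B_t$ and
$$U=-\gamma\exp\Big(-\frac{\sigma^2(h-t)}{2\ell^2}\Big)\cos\frac{b-B_{h-W}}\ell .$$
Then $U_t+\frac{\sigma^2}2U_{bb}=0$ and $|U_b|\le\gamma/\ell$. For large $W$, $\mathrm{err}\le2\eta\gamma/\ell^2$. Summing Lemma A.2(a) over these $n$ rounds gives
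$$2\,\mathbb E\sum_{h-n<i\le h}\Delta_0+\mathbb E[\mathcal P_h-\mathcal P_{h-n}]\ge-C\gamma(\gamma+\eta).$$
Also,
$$\mathcal P_h\le-\gamma+\gamma(Y_h+K)/\ell,\qquad\mathcal P_{h-n}\ge-\gamma e^{-2}-\gamma K/\ell .$$
Thus, for small $\gamma,\eta$ and large $W$,
$$2\,\mathbb E\sum_{h-n<i\le h}\Delta_0+\frac\gamma\ell\,\mathbb EY_h\ge\frac\gamma2 .$$

Sum this over $h$. Each round is counted at most $n$ times, and
$$\sum_hY_h\le\sum_{h>H-W}B_h\le W(B_H+GW).$$
We obtain $CW^{2/3}(\mathcal R+W)\ge\gamma(H-W)/2$. For $H\ge W^2$ this gives $\mathcal R=\Omega(HW^{-2/3})$, which completes the proof of Theorem 4.5. ∎

## E Proof of Proposition 3.4

**Step 1: shadowing.** We claim that a run started at $x$ can causally follow any run started at $x'$, on the same contexts, so that
$$\sum_i\big(\|x_i-x_i'\|+\|u_i-u_i'\|\big)\le C\|x-x'\|.\tag{12}$$
In (S) and (N), copy the actions.

In (T), choose $u_i\in[0,\bar u]$ to bring $x_i+u_i$ as close as possible to $x_i'+u_i'$. This action is feasible. The gap neither grows nor changes sign, and $|u_i-u_i'|$ equals its decrease. While a gap remains, the pump stays fully off or fully on. The level then moves monotonically by at least $\min\{w_-,\bar u-w_+\}$ per round. So the runs merge within a bounded number of rounds, which proves (12).

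Let $\pi^{\rm b}$ shadow the prior. Its surplus over $n$ rounds is at least $\lambda\sum r^\dagger-C$. Step 3 shows that $\mathbb E\sum r^\dagger=n\bar r^\dagger+O(1)$, which gives Assumption 3.1. The strictness criterion is immediate. In (T), the prior pumps at least $w_-n-X$ in $n$ rounds, so $\sum u_i^2\ge\frac34w_-^2n-C$. This proves part 1.

**Step 2: optimal runs forget their starting point.** Let $\nu$ range over a compact subset of $(0,\infty)$. Let $v_{\nu,\gamma}(x,j,\xi)$ be the optimal cost of $c+\nu r$ with discount factor $\gamma<1$. By (12), it is Lipschitz in $x$, uniformly in $\nu$ and $\gamma$. It is also Lipschitz in $\xi$, which affects only the current loss. In (T) and (S) it is convex in $x$.

Consider two runs of an optimal stationary policy that start in the same context. We claim they can be coupled so that, with $g_i=x_i-x_i'$,
$$\mathbb E\sum_{i\ge0}\gamma^i\big(\|g_i\|+\|u_i-u_i'\|\big)\le C.\tag{13}$$

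*Class (T).* Use the same contexts. Let $e_i$ be $g_i/2$ clipped to $[-\varepsilon,\varepsilon]$, and consider the runs $x_i-e_i$ and $x_i'+e_i$. The difference $e_{i+1}-e_i$ is known at time $i$ and lies between $0$ and $(u_i-u_i')/2$. So the new actions, and the new levels after pumping, lie between the old ones. Both new runs are feasible.

By convexity, the combined action cost does not increase. The combined state cost falls by at least $\alpha\nu|e_i||g_i|/2$ in round $i$. The starting points move by at most $\varepsilon$, and $v_{\nu,\gamma}$ is Lipschitz. Optimality therefore gives
$$\mathbb E\sum_i\gamma^i|e_i||g_i|\le C\varepsilon .$$
Divide by $\varepsilon$ and let $\varepsilon\to0$. Since $u_i-u_i'=g_{i+1}-g_i$ and we may assume $\gamma\ge1/2$, (13) follows.

*Class (S).* Use the same contexts, and put $S_k=\mathbb E\sum_{i\ge k}\gamma^i(\|g_i\|^2+\|u_i-u_i'\|^2)$. Consider the midpoint defect
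$$v_{\nu,\gamma}(x_k)+v_{\nu,\gamma}(x_k')-2v_{\nu,\gamma}\big(\tfrac{x_k+x_k'}2\big).$$
Averaging the two runs and using strong convexity shows that its expectation is at least $\gamma^{-k}S_k/C$. Copying the midpoint's optimal actions and using smoothness shows that the defect is at most $C\|g_k\|^2$. Hence $S_k\le C(S_k-S_{k+1})$, so $S_k$ decays geometrically. Cauchy–Schwarz gives (13).

*Class (N).* Use the same regimes and prices. Couple the disturbances so that the states meet with probability at least $p_0$ in each round. Use equal disturbances after they meet. This gives (13).

For runs starting in different contexts, first let each run reach a fixed regime at a positive time. The waiting times have exponential tails, and the fresh prices can then be coupled to agree. A time shift of $n$ rounds changes a discounted total by at most $Cn$. So the discounted losses and risks of optimal runs from any two states differ by at most $C$.

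**Step 3: Assumption 3.2.** As a function of $\nu$, $v_{\nu,\gamma}(s)$ is concave, and the discounted risk of an optimal run is a supergradient. Fix a reference state $s^\circ$. By Step 2, $v_{\nu,\gamma}(s)-v_{\nu,\gamma}(s^\circ)$ is bounded and Lipschitz in $\nu$, uniformly in $s$ and $\gamma$.

By Arzelà–Ascoli, these differences converge uniformly along some sequence $\gamma\to1$. Passing to the limit in the Bellman equation gives a continuous function $v_\nu$, Lipschitz in $\nu$, with
$$d(\nu)+v_\nu=\min_u\{c+\nu r+Pv_\nu\}.$$
The same argument for the contracting prior gives a bounded $\chi$ with $r^\dagger+P\chi-\chi=\bar r^\dagger$. With $\rho=(1+\lambda)\bar r^\dagger$, put
$$V_\theta=v_{\nu+\theta}-(\nu+\theta)(1+\lambda)\chi,\qquad D_\theta=d(\nu+\theta)-(\nu+\theta)\rho .$$

The convex function $\Gamma$ is finite on $[\bar r^\dagger,\infty)$, so it has a second-order expansion almost everywhere there. At such a point with $\lambda$ binding, take $\nu=-\Gamma'(\rho)>0$. Conjugacy gives
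$$D_\theta-D_0=\inf_y\{\Gamma(\rho+y)-\Gamma(\rho)+\nu y+\theta y\}.$$
Hence $(D_0-D_\theta)/\theta^2\to1/(2\Gamma''(\rho))$, including when $\Gamma''(\rho)=0$.

In (T) and (S), strong convexity shows that any run exceeds the optimal discounted cost by at least a constant times its discounted squared distance from the optimal run. Its risk differs by at most a constant times the discounted distance. Therefore
$$v_{\nu+\theta,\gamma}+v_{\nu-\theta,\gamma}-2v_{\nu,\gamma}\ge-C\theta^2/(1-\gamma).$$
Multiplying by $1-\gamma$ and letting $\gamma\to1$ gives $\kappa<\infty$.

**Step 4: Assumption 3.3.** Let $\kappa<\infty$. In (T) and (S), the greedy action is unique by strong convexity. In (N), it minimizes $\langle\xi,u\rangle$ plus a function that does not depend on $\xi$. The minimum is concave in $\xi$, so it is differentiable almost everywhere, and the minimizer is unique at those points. Thus all greedy policies agree almost surely from the second round on.

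The arguments of Step 2 also apply to this policy with $\gamma=1$. Use finite horizons with terminal cost $v_\nu$, which inherits the Lipschitz, convexity and midpoint bounds used there.

The prior contracts, so the coupled runs satisfy $\mathbb E\sum_i|z_i-z_i'|\le C$ from any pair of states with the same context. By the Markov property, this sum also has a bounded second moment. The time shifts used to align contexts have bounded second moments too. It follows that, on a block of $L$ rounds, $(\mathbb EZ^2)^{1/2}$ depends on the starting state and on the greedy policy only by $O(1)$, uniformly in $L$.

Let $a_L$ be the supremum of $\mathbb EZ^2$ over starting states and greedy policies. Lemma A.1 bounds the conditional mean of any future surplus by $2K$, so
$$a_{L+L'}\le a_L+a_{L'}+4K\sqrt{a_L}.$$
Iterating gives $\limsup_na_n/n\le(a_L+4K\sqrt{a_L})/L$ for every $L$. So $a_L/L$ converges to a finite limit $\sigma^2$. For large $L$, all greedy policies therefore satisfy $|\mathbb EZ^2-\sigma^2L|\le\eta L/2$.

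Finally, consider the laws of $L$-round trajectories under all initial distributions and all policies. This set is weakly compact, because the spaces are compact, the action graph is closed, and $P$ is weakly continuous. Both $\mathbb EZ^2$ and $\mathcal A_0$ are continuous on it. On the closed subset where $|\mathbb EZ^2-\sigma^2L|\ge\eta L$, we have $\mathcal A_0>0$. So $\mathcal A_0$ is bounded away from zero there. Since $Z$ is bounded, Assumption 3.3 follows. ∎

## F Proof of Proposition 4.1

Fix a small $\varepsilon>0$. Suppose that a policy satisfies (1) and $\mathcal R\le\varepsilon^2H$. Since $\kappa<\infty$, inequality (4) with $\theta=\varepsilon$ gives $\mathbb EB_h\le C\varepsilon H$ for all $h$, once $H$ is large.

Let $n=\lfloor H/2\rfloor$. By (1),
$$\mathbb E|x_{h+1}-x_{h+1}^\dagger|^2\le C\varepsilon\qquad\text{for }h\le n .$$
The tank dynamics give $|u_h-u_h^\dagger|\le|x_h-x_h^\dagger|+|x_{h+1}-x_{h+1}^\dagger|$. Since the risk is Lipschitz,
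$$\mathbb EB_n\ge(\lambda\bar r^\dagger-C\sqrt\varepsilon)n-C .$$
For small $\varepsilon$ and large $H$, this contradicts $\mathbb EB_n\le C\varepsilon H$. Hence $\mathcal R>\varepsilon^2H$.

By Theorem 4.3 and Lemma A.1, $\mathrm{OPT}_H=HD_0+O(\log H)$. The claim now follows from (5). ∎
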